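\documentclass[acmsmall,nonacm]{acmart}
\usepackage{amsmath,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{exm}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rare}{\mathrm{rare}}

\begin{document}

\title{Can the last word be taken away? The Limits of Finite Labellings on Poisson Reply Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When argumentation theory is used to judge an online discussion, the deepest comments can decide the outcome, although nobody has examined them. Boschi et al.\ asked whether a different semantics could dampen this effect. We answer this question on Poisson reply trees for a broad class of semantics. A semantics in this class computes the label of a comment, by an arbitrary rule, from the signs and labels of its replies. It ignores defeated replies, and it defeats a comment with probability at least $\eta$ on every intermediate level. Suppose that each sign that occurs has a mean of at least $2000/\eta^2$ replies per comment. We prove that the total influence of a level on the verdict then never decreases with depth. We also prove that no such semantics with finitely many labels removes the last word. A reader who misses only a fixed random fraction of the deepest level misjudges a non-degenerate verdict with a probability bounded below independently of the depth. The condition on the mean does not involve the number $K$ of labels. If the mean is large in terms of $K$ and $\eta$, and the missed fraction is at least $K^{-2}$, the lower bound has order $1/K$. When both supports and attacks occur and the mean is large, an explicit semantics with $\eta=1/7$ attains this order for a suitable acceptance threshold. Its real-valued version has an error, averaged over the threshold, that decays exponentially in the number of levels read.
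\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Large online discussions are seldom read in full. A reader usually begins with the opening post, follows the replies for a few levels, and stops. A platform that marks comments as justified or defeated is in a similar position, because the newest replies may not yet have been moderated or classified. Both need the part of the discussion that they have seen to be a reliable guide to the verdict on the whole.

Boschi, Young, Joglekar, Cammarota and Sastry \cite{Boschi} studied this problem by treating a discussion as a random tree of supports and attacks. They found that unanswered comments have a strong effect on which other comments are justified, and that leaving them out of the count does not remove it. They closed by suggesting that the semantics itself be changed, for instance to a majority rule, a rule based on preferences, or a quantitative framework.

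Such proposals can be tested one at a time. However, the failure of one rule says little about the next, which may use other thresholds, extra labels such as ``undecided'' or ``strongly justified'', or a special treatment of deep comments. A designer needs to know whether any rule can succeed. We study this question for all semantics that share a basic feature of Dung's theory \cite{Dung}: some comments are defeated, and a defeated comment has no effect on the comment that it answers. Our discussions are the Poisson reply trees of \cite[Section 4.2]{Boschi}.

\noindent\textbf{Discussion of results}: Suppose that a comment on any intermediate level is defeated with probability at least $\eta$, and that each sign that occurs has a mean of at least $2000/\eta^2$ replies per comment. Our first result is that the replies to a comment, taken together, always have at least as much influence on the verdict as the comment itself. Influence therefore cannot fade with depth.

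This alone need not mislead a reader, since the influence might be concentrated on very rare ties. Our main result shows that, with finitely many labels, it does mislead her. Let the thesis be accepted with probability $p$, and let the reader see everything except a random fraction $\kappa$ of the deepest level. Her probability of error is at least $c\,p(1-p)$, where $c>0$ depends neither on the depth nor on the rule.

Intuitively, a small change in one reply produces either no change in its parent's label or a jump to another label. With many replies, these jumps do not die out on the way to the root. The difficulty is that a general semantics need not resemble a vote. It can single out a few replies by giving them extremely rare labels, and pass those labels up through arbitrarily many levels. The proof must therefore lose nothing from one level to the next.

In summary, we make three contributions.
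\begin{itemize}
\item Under the assumptions above, the total influence of a level is non-decreasing in its depth, for any set of labels (Theorem \ref{thm:influence}, Section \ref{sec:influence}).
\item Under the same assumptions, no semantics with a finite number $K$ of labels removes the last word. If $\kappa\ge K^{-2}$ and the mean is large in terms of $K$ and $\eta$, the error is at least $\eta\,p(1-p)/(16K)$ (Theorem \ref{thm:main}, Section \ref{sec:finite}).
\item If both signs occur and the mean is large, an explicit semantics can be predicted from its first $m$ levels with error at most $2(0.9)^m+20/(K-1)$, on average over the acceptance threshold. With real-valued scores the second term disappears (Theorem \ref{thm:gradual}, Section \ref{sec:gradual}).
\end{itemize}

These results concern heavily answered discussions, and we make no claim about typical reply counts on existing platforms. Their message for designers is about guarantees. Within our class, no finite list of labels can guarantee that deep comments eventually stop mattering, and the achievable accuracy is set by the precision of the labels.

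\section{Related Work}\label{sec:related}

The closest work is \cite{Boschi}, which uses bipolar argumentation \cite{Cayrol} to compute the probability of being justified at each level under one rule. Young et al.\ \cite{Young} compare sorting policies by how well they expose justified comments. The principle that worthless arguments have no effect is called neutrality in the study of gradual semantics \cite{Amgoud}. Modular gradual semantics, and conditions under which they converge, are studied in \cite{Mossakowski,Potyka}. We ask instead what an entire class of semantics can achieve on a random discussion.

\subsection{Recursions on Random Trees}

Whether the root of a tree recursion is determined by the upper levels is the question of endogeny \cite{Aldous}. Warren \cite{Warren} gives a spectral criterion for finite state spaces. Johnson, Podder and Skerman \cite{Johnson} treat automata on Galton--Watson trees by means of pivotal vertices. Games on such trees are analysed in \cite{Holroyd,Martin}, and Cs\'oka \cite{Csoka} characterises the limits of endogenous monotone rules with a uniform stationary law. These criteria are applied to a given rule. Our lower bound holds for all rules in a class at once, and assumes neither stationarity nor monotonicity.

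The noise sensitivity of recursive majority is classical \cite{BKS}. Two other results anticipate our theme that discreteness has a price. Jain, Koehler, Liu and Mossel \cite{Jain} show that bounded-memory message passing cannot reach the Kesten--Stigum threshold, and they too must deal with very rare messages. Their problem is to retain a signal from the leaves, whereas ours is to forget the leaves. Blumenfeld, Gilboa and Soudry \cite{Blumenfeld} use the mean-field theory of \cite{Poole} to show that perfect correlation is unstable in wide neural networks with staircase activations. This is the mechanism behind our bound when the rule is a quantised sum and the number of replies tends to infinity. Our theorem covers arbitrary rules at a fixed mean number of replies.

\section{Semantics and Readers of a Reply Tree}\label{sec:model}

\subsection{Reply Trees and Their Labels}

Fix $\lambda>0$, a support probability $q\in[0,1]$ and a depth $N\ge1$. The thesis is at level $0$. Each comment at a level smaller than $N$ receives independent Poisson numbers of supporting and attacking replies, with means $\lambda_+=q\lambda$ and $\lambda_-=(1-q)\lambda$. Let $\Sigma$ be the set of signs $\sigma$ with $\lambda_\sigma>0$, and put $\lambda_*=\min_{\sigma\in\Sigma}\lambda_\sigma$. A comment at level $m$ has \emph{height} $N-m$.

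A \emph{semantics} consists of a set $L$ of labels, a label for the comments of height $0$, and maps $g_1,\dots,g_N$. The label of a comment of height $h\ge1$ is the value of $g_h$ on the multiset of pairs (sign, label) of its replies. The maps are arbitrary and may be tailored to $\lambda$, $q$ and $N$. One label, written $0$, means \emph{defeated}. We write $\pi_h$ for the law of the label at height $h$. This law is discrete, since there are countably many finite trees. We call the semantics
\begin{itemize}
\item \emph{neutral} if adding a reply labelled $0$ never changes the value of any $g_h$;
\item \emph{$\eta$-selective}, where $0<\eta<1$, if $\pi_h(0)\ge\eta$ for $1\le h\le N-1$.
\end{itemize}

\begin{exm}
For $q=0$, Dung's grounded semantics is neutral: a comment is justified exactly when none of its attackers is. So is the rule that justifies a comment when it has at least as many justified supporters as justified attackers. For $q=1/2$ and large $\lambda$, the latter is $1/3$-selective by symmetry. Further neutral semantics arise by rounding a neutral gradual semantics with a common base score to a fixed precision at each comment.
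\end{exm}

\subsection{Verdicts and Readers}

A \emph{verdict} is a set $A\subseteq L$, and the thesis is accepted if its label lies in $A$. We put
\[
V_h(A)=\pi_h(A)(1-\pi_h(A)),\qquad p=\pi_N(A).
\]
Our reader knows the model and the semantics, and sees all comments and signs on levels $0,\dots,N-1$. She misses each comment on level $N$ independently with probability $\kappa\in(0,1]$, and sees no trace of the missed comments. Let $\err(A)$ be the smallest probability of error with which she can predict whether the thesis is accepted. A lower bound on $\err(A)$ also applies to anyone who reads less.

\section{The Influence of a Level}\label{sec:influence}

For a comment $v$, let $A_v$ be the set of labels which, if placed at $v$ and propagated to the root, lead to acceptance. This set does not depend on the sub-discussion below $v$. The \emph{influence} of level $m$ is
\[
W_m=\E\sum_{v\text{ at level }m}V_{N-m}(A_v).
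\]
Thus $2W_m$ is the expected number of comments $v$ at level $m$ such that redrawing the sub-discussion below $v$ alone changes the verdict.

\begin{thm}\label{thm:influence}
Consider a neutral, $\eta$-selective semantics with any label set, and let $\lambda_*\ge2000/\eta^2$. For every verdict and $0\le m\le N-2$,
\begin{equation}\label{eq:growth}
W_{m+1}\ge W_m+\frac1{100}\,\E\sum_{v\text{ at level }m}V_{N-m}(A_v)^2 .
\end{equation}
In particular, $p(1-p)=W_0\le W_1\le\dots\le W_{N-1}$.
\end{thm}

We need two Poisson inequalities of a standard kind. The first uses the Cauchy--Schwarz method for variance bounds \cite{Cacoullos}.

\begin{lem}\label{lem:poisson}
Let $Y,Y'$ be independent Poisson variables with mean $\nu\ge1$. For a function $a$, put $\Delta a(k)=a(k)-a(k-1)$ for $k\ge1$ and $\Delta a(0)=0$. Then
\[
\Var a(Y)\le\frac2\nu\,\E\big[Y^2\Delta a(Y)^2\big],\qquad
\E|a(Y)-a(Y')|\le\frac8{\sqrt\nu}\,\E\big[Y|\Delta a(Y)|\big].
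\]
\end{lem}

\begin{proof}
For $y<y'$, Cauchy--Schwarz gives
\[
(a(y')-a(y))^2\le\Big(\frac1{y+1}-\frac1{y'+1}\Big)\sum_{y<k\le y'}k(k+1)\Delta a(k)^2 .
\]
Take expectations on the event $Y<Y'$. The left side becomes $\Var a(Y)$. Since $\Prob(Y=y)/(y+1)=\Prob(Y=y+1)/\nu$, the coefficient of $k(k+1)\Delta a(k)^2$ becomes
\[
\frac{\Prob(1\le Y\le k)\Prob(Y\ge k)-\Prob(Y<k)\Prob(Y>k)}{\nu}\le\frac{\Prob(Y=k)}\nu .
\]
As $k(k+1)\le2k^2$, the first inequality follows. Next, for $k\ge1$,
\[
k\Prob(Y=k)=\operatorname{Cov}(Y,\one_{Y\ge k})=\Prob(Y<k)\Prob(Y\ge k)\big(\E[Y\mid Y\ge k]-\E[Y\mid Y<k]\big).
\]
The last factor is at least $\E(Y-\nu)_+$ if $k>\nu$, and at least $\E(\nu-Y)_+$ if $k\le\nu$. Both quantities equal $\frac12\E|Y-\nu|$, which by H\"older's inequality is at least $\frac12\nu^{3/2}(\nu+3\nu^2)^{-1/2}\ge\sqrt\nu/4$. Now use $\E|a(Y)-a(Y')|\le2\sum_k|\Delta a(k)|\Prob(Y<k)\Prob(Y\ge k)$.
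\end{proof}

\begin{lem}\label{lem:onestep}
Let the replies to a comment have independent labels with law $\pi$, where $\pi(0)\ge\eta$, and let $\lambda_*\ge2000/\eta^2$. Let $F$ be a $\{0,1\}$-valued function of the multiset of their signs and labels that ignores replies labelled $0$. Write $\Var_i$ for the variance over the label of reply $i$ alone. Then
\[
\E\sum_i\Var_iF\ \ge\ \Var F+\frac{(\Var F)^2}{100}.
\]
\end{lem}

\begin{proof}
Let $n=(n_\sigma)_{\sigma\in\Sigma}$ count the replies of each sign, defeated or not. Given $n$, take the orthogonal decomposition $F=\sum_TF_T$ over sets $T$ of replies \cite[Chapter 8]{ODonnell}. Put
\[
p_n=\E[F\mid n],\qquad v_n=\sum_{T\ne\emptyset}\|F_T\|_2^2,\qquad s_n=\sum_{T\ne\emptyset}(|T|-1)\|F_T\|_2^2,\qquad S=\E s_n .
\]
Then $\Var(F\mid n)=v_n$ and $\E[\sum_i\Var_iF\mid n]=v_n+s_n$. Therefore
\begin{equation}\label{eq:surplus}
\E\sum_i\Var_iF-\Var F=S-\Var p_n .
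\end{equation}

\emph{Step 1: $\E v_n^2\le36S$.} Suppose first that no $n_\sigma$ equals $1$. Split the replies into two groups, each containing at least a third of the replies of each sign. Let $f_1,f_2$ be the conditional expectations of $F$ given the labels in the first and in the second group. The total weight $\sum\|F_T\|_2^2$ of the sets meeting both groups is $\E[(F-f_1)(F-f_2)]$. This product is either $f_1f_2$ or $(1-f_1)(1-f_2)$, so it is at least $f_1(1-f_1)f_2(1-f_2)$. By independence,
\[
s_n\ge\E[f_1(1-f_1)]\;\E[f_2(1-f_2)].
\]
The first factor is the weight of the sets meeting the second group. By symmetry, it is unchanged if we permute the replies of each sign at random. Every nonempty $T$ then meets the group with probability at least $1/3$. So this factor, and likewise the other, is at least $v_n/3$, and $s_n\ge v_n^2/9$.

Now let $n_\sigma=1$. An additional reply is labelled $0$ with probability at least $\eta$, so the law of total variance gives $v_{n+e_\sigma}\ge\eta v_n$. Also $\Prob(n+e_\sigma)=\Prob(n)\lambda_\sigma/2$. Hence $\Prob(n)v_n^2\le\Prob(n+e_\sigma)v_{n+e_\sigma}^2$. Replacing every coordinate $1$ by $2$ is at most a four-to-one map, which proves the claim.

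\emph{Step 2: $\Var p_n\le S/2$.} Let $n_\sigma\ge1$, and choose a reply $i$ of sign $\sigma$. Given the other labels, let $\beta$ be the probability that $F$ differs from its value when $i$ is labelled $0$. Then $\beta\le1-\eta$, so $\Var_iF=\beta(1-\beta)\ge\eta\beta$. Neutrality and symmetry give
\[
|p_n-p_{n-e_\sigma}|\le\E[\beta\mid n]\le\frac{v_n+s_n}{\eta n_\sigma}.
\]
Fix the count of the other sign, if there is one, and regard everything as a function of $k=n_\sigma$. Choose $a,b$ with $\Delta a(k)=v_k/(\eta k)$ and $\Delta b(k)=s_k/(\eta k)$. Then $|p_k-p_l|$ is at most $1$ and at most $|a(k)-a(l)|+|b(k)-b(l)|$. It follows that
\[
(p_k-p_l)^2\le(a(k)-a(l))^2+2|b(k)-b(l)|.
\]
Apply the first inequality of Lemma \ref{lem:poisson} to $a$ and the second to $b$. Summing over the signs by the Efron--Stein inequality, and using Step 1,
\[
\Var p_n\le2\Big(\frac{2\,\E v_n^2}{\eta^2\lambda_*}+\frac{8S}{\eta\sqrt{\lambda_*}}\Big)\le2\Big(\frac{72}{2000}+\frac8{\sqrt{2000}}\Big)S\le\frac S2 .
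\]

Thus \eqref{eq:surplus} is at least $S/2$. Since $\Var p_n\le\min(S/2,1/4)\le\sqrt S$, we also have $\Var F=\E v_n+\Var p_n\le7\sqrt S$. Hence $S/2\ge(\Var F)^2/98$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:influence}]
For $v$ at level $m$, condition on everything except the sub-discussion below $v$. Apply Lemma \ref{lem:onestep} to $F=\one_{A_v}\circ g_{N-m}$ and $\pi=\pi_{N-m-1}$. Its left side is the contribution of the replies of $v$ to $W_{m+1}$. Sum over $v$ and take expectations.
\end{proof}

Intuitively, a rule can take influence away from deeper levels only by relying on the number of replies, which is the term $\Var p_n$ in \eqref{eq:surplus}. A neutral rule cannot count its replies without asking whether they are defeated, and this creates more influence than it removes. Step 1 is an elementary relative of the theorem of Friedgut, Kalai and Naor \cite{FKN}.

\section{Semantics with Finitely Many Labels}\label{sec:finite}

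\begin{thm}\label{thm:main}
Fix $K\ge2$, $\eta\in(0,1)$, $\kappa\in(0,1]$ and $q\in[0,1]$. The following hold for every depth $N$, every neutral, $\eta$-selective semantics with at most $K$ labels, and every verdict $A$.
\begin{enumerate}
\item There is $c=c(K,\eta,\kappa,q)>0$ such that, whenever $\lambda_*\ge2000/\eta^2$,
\[
\err(A)\ge c\,p(1-p).
\]
\item There is $\lambda_1=\lambda_1(K,\eta)$ such that, whenever $\lambda_*\ge\lambda_1$ and $\kappa\ge K^{-2}$,
\[
\err(A)\ge\frac{\eta}{16K}\,p(1-p).
\]
\end{enumerate}
\end{thm}

The proof is an induction on the height. Section \ref{sec:transfer} describes one step, and Section \ref{sec:rare} deals with rare labels. We then treat large $\lambda$ and bounded $\lambda$ in turn. Throughout, $\lambda_*\ge2000/\eta^2$, and at each height we discard the labels of probability zero.

\subsection{Passing Uncertainty from Replies to Their Parent}\label{sec:transfer}

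Consider a comment of height $h\ge1$ with label $X$. Let $Z$ be what the reader sees of the sub-discussion below it, and let $X'$ be a conditionally independent copy of $X$ given $Z$. For $f:L\to\mathbb R$, define the \emph{uncertainty}
\[
\U_h(f)=\E\Var(f(X)\mid Z)=\tfrac12\E(f(X)-f(X'))^2,
\]
and write $\U_h(A)=\U_h(\one_A)$. Since $\min(t,1-t)\ge t(1-t)$, we have $\err(A)\ge\U_N(A)$. Norms and variances of functions of a label are taken under the relevant $\pi_h$. We say that height $h$ has \emph{gap} $\gamma$ if $\U_h(f)\ge\gamma\Var f$ for all $f$. At heights $1,\dots,N-1$, selectivity and Cauchy--Schwarz give
\begin{equation}\label{eq:null}
\Var u\ge\eta\|u\|_2^2\qquad\text{whenever }u(0)=0 .
\end{equation}

\begin{lem}\label{lem:sets}
If $\U_h(A)\ge K\gamma V_h(A)$ for all $A\subseteq L$, then height $h$ has gap $\gamma$.
\end{lem}

\begin{proof}
Up to a constant, $f=\sum_jt_j\one_{A_j}$ with $t_j\ge0$ and fewer than $K$ nested sets $A_j$. The increments of the summands have the same sign, so $\U_h(f)\ge\sum_jt_j^2\U_h(A_j)$. By Cauchy--Schwarz, $\Var f\le K\sum_jt_j^2V_h(A_j)$.
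\end{proof}

For $h\ge2$, a \emph{type} is a pair $x=(\sigma,a)$ with $\sigma\in\Sigma$ and $a\ne0$ a label at height $h-1$. We put $\mu_x=\lambda_\sigma\pi_{h-1}(a)$. For $h=1$, the types are the signs, and $\mu_\sigma=\lambda_\sigma$. The numbers $M_x$ of replies of each type are independent Poisson variables with means $\mu_x$. By neutrality, $f(X)=F(M)$ for some function $F$.

Expand $F=\sum_\alpha\widehat F(\alpha)\varphi_\alpha$ in the orthonormal basis of products of Charlier polynomials, where $\alpha_x$ is the degree in $M_x$ and $|\alpha|=\sum_x\alpha_x$. In degree one, $\varphi_{e_x}=(M_x-\mu_x)/\sqrt{\mu_x}$.

We call numbers $\delta_x\in[0,1]$ a \emph{noise profile} for height $h\ge2$ if
\[
\U_{h-1}(u)\ge\sum_{a\ne0}\delta_{\sigma,a}\,\pi_{h-1}(a)u(a)^2\qquad\text{for all }\sigma\text{ and all }u\text{ with }u(0)=0 .
\]
For $h=1$ we require $\delta_x\le\kappa$. Lowering the entries of a profile gives another profile. Let $M^\delta$ be obtained from $M$ by deleting each reply of type $x$ with probability $\delta_x$ and adding an independent Poisson number of such replies, with mean $\delta_x\mu_x$.

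\begin{lem}\label{lem:transfer}
There is a decomposition $\U_h(f)=\sum_{k\ge1}\U^{(k)}$ such that, for every noise profile $\delta$,
\begin{equation}\label{eq:modes}
\U^{(k)}\ge\sum_{|\alpha|=k}\Big(1-\prod_x(1-\delta_x)^{\alpha_x}\Big)\widehat F(\alpha)^2 .
\end{equation}
The right sides sum to $\frac12\E(F(M)-F(M^\delta))^2$. For $h\ge2$, we have $\U^{(1)}=\sum_\sigma\lambda_\sigma\U_{h-1}(u_\sigma)$, where $u_\sigma(a)=\widehat F(e_{\sigma,a})/\sqrt{\mu_{\sigma,a}}$ and $u_\sigma(0)=0$.
\end{lem}

\begin{proof}
We use the Wiener--It\^o isometry \cite[Chapter 18]{Last}. It identifies the span of the $\varphi_\alpha$ with $|\alpha|=k$ with the $k$-th symmetric tensor power of $L^2(\mu)$. It sends $\varphi_\alpha$ to the normalised symmetric product containing $\alpha_x$ copies of $\one_x$. The functions $\epsilon_u=\prod_xe^{-\mu_xu(x)}(1+u(x))^{M_x}$ have dense span and are sent to $(u^{\otimes k}/\sqrt{k!})_{k\ge0}$.

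Let $M'$ be a conditionally independent copy of $M$ given $Z$. For $h\ge2$, it is obtained by redrawing the label of each reply given what is seen below that reply. Let $(Y,Y')$ be the two labels of one reply. Define $T$ on $L^2(\mu)$ by
\[
\langle u,Tw\rangle=\sum_\sigma\lambda_\sigma\E[u(\sigma,Y)w(\sigma,Y')],
\]
with $u$ and $w$ extended by zero at the label $0$. For $h=1$, put $T=(1-\kappa)I$. In both cases $T\ge0$, and the Poisson generating function gives $\E[\epsilon_u(M)\epsilon_w(M')]=e^{\langle u,Tw\rangle}$. By density, $\E[F(M)F(M')]=\sum_k\langle F_k,T^{\otimes k}F_k\rangle$, where $F_k$ is the part of degree $k$.

Set $\U^{(k)}=\langle F_k,(I-T^{\otimes k})F_k\rangle$. This gives the decomposition and the formula for $\U^{(1)}$. A noise profile satisfies $0\le T\le D$, where $D=\operatorname{diag}(1-\delta_x)$. Hence $T^{\otimes k}\le D^{\otimes k}$, which is \eqref{eq:modes}. Finally, the same calculation for the pair $(M,M^\delta)$ yields $D$ in place of $T$.
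\end{proof}

By \eqref{eq:null}, gap $\gamma$ at height $h-1$ gives the constant profile $\eta\gamma$, and hence gap $\eta\gamma$ at height $h$. Therefore
\begin{equation}\label{eq:crude}
\text{height }h\text{ has gap }\kappa\eta^{h-1}.
\end{equation}
It remains to recover the factor $\eta$ that is lost at each step.

\subsection{Rare Labels}\label{sec:rare}

We show that rare labels are much more uncertain, relative to their probability, than the gap requires. The relevant inequality is
\begin{equation}\label{eq:R}
\U_j(f)\ge\gamma\big(r\|f\|_2^2-B\|f\|_{4/3}^2\big)\qquad\text{for all }f .
\end{equation}
Given $\tau>0$, call a label \emph{rare} if its probability is at most $\tau$, and \emph{common} otherwise. A type $(\sigma,a)$ is rare or common according to $a$. For $h=1$, all types are common.

\begin{lem}\label{lem:profile}
Let $r,B\ge0$ and $0<\varepsilon<\eta$, and put $\bar r=\max(r,\eta)$. The following holds for all $\tau>0$ small enough in terms of $r,B,\varepsilon,K,\eta$. If a height $1\le j\le N-1$ has gap $\gamma$ and satisfies \eqref{eq:R}, then for all $u$ with $u(0)=0$,
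\[
\U_j(u)\ge\gamma\big((\eta-\varepsilon)\|u\|_2^2+(\bar r-\eta)\|u\one_\rare\|_2^2\big).
\]
In particular, if $\gamma\bar r\le1$, height $j+1$ has the noise profile equal to $\gamma(\eta-\varepsilon)$ on common types and $\gamma(\bar r-\varepsilon)$ on rare types.
\end{lem}

\begin{proof}
For $r\le\eta$ use \eqref{eq:null}. Let $r>\eta$. As $\U_j(|u|)\le\U_j(u)$, we may assume that $u\ge0$ and $\|u\|_2=1$. For $t>0$, put $w=(u-t)_+$ and $z(t)=2t\,\E w$. Then $u^2=\min(u,t)^2+2tw+w^2$. By the inequalities of H\"older and Markov, $\|w\|_{4/3}^2\le\|w\|_2^2\,\Prob(u>t)^{1/2}\le1/t$.

The increments of $\min(u,t)$ and $w$ have the same sign, so $\U_j(u)\ge\U_j(\min(u,t))+\U_j(w)$. Apply the gap and \eqref{eq:null} to the first term and \eqref{eq:R} to the second:
\[
\U_j(u)/\gamma\ge\eta\big(1-z(t)-\|w\|_2^2\big)+r\|w\|_2^2-B/t .
\]
Also $\|u\one_\rare\|_2^2\le K\tau t^2+z(t)+\|w\|_2^2$. Thus
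\[
\U_j(u)/\gamma\ge\eta+(r-\eta)\|u\one_\rare\|_2^2-rz(t)-rK\tau t^2-B/t .
\]
Take $t_0=1+3B/\varepsilon$ and $t_1=t_0e^{3r/\varepsilon}$. Since $\int_0^\infty z(t)\,dt/t=1$, some $t\in[t_0,t_1]$ has $rz(t)\le\varepsilon/3$. If $\tau\le\varepsilon/(3rKt_1^2)$, the three error terms total at most $\varepsilon$.
\end{proof}

\begin{lem}\label{lem:rare}
For every $r\ge0$ there is $B=B(r,K,\eta)\ge1$ with the following property. Let $0<\gamma\le\min(\kappa,1/4)$ and $r\gamma\le1/4$. If $h\le N$ and heights $1,\dots,h-1$ have gap $\gamma$, then \eqref{eq:R} holds for $1\le j\le h$.
\end{lem}

Note that $B$ depends neither on $\gamma$ nor on $\lambda$, and that no gap is assumed at height $h$ itself.

\begin{proof}
The case $r=0$ is trivial. We assume the statement for $r$ and prove it for any $r'\in(r,r+\eta/4]$. So let $r'\gamma\le1/4$. Apply Lemma \ref{lem:profile} to $r$ and its constant $B$, with $\varepsilon=\eta/8$, and choose $\tau$ so that also $3K\tau\le1/32$. Every height $j\le h$ then has the noise profile with values
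\[
\delta_{\mathrm c}=\tfrac78\eta\gamma\ \text{ on common types},\qquad \delta_{\mathrm r}=\gamma(\bar r-\eta/8)\in[\delta_{\mathrm c},\tfrac14]\ \text{ on rare types}.
\]
Below, $C$ denotes constants depending only on $r,r',K,\eta$. Fix $f$ at height $j$, and let $F$ be the corresponding function of the counts.

\emph{Degrees other than one.} Put $d=\lceil4r'/\eta\rceil+1$. Call $\alpha$ \emph{low} if $|\alpha|<d$ and $\alpha$ involves only common types. This includes $\alpha=0$. Common types have $\mu_x\ge\tau$. The normalised Charlier polynomials of mean $\mu$ satisfy
\[
\sqrt{k+1}\,\varphi_{k+1}=(\varphi_1-k/\sqrt\mu)\varphi_k-\sqrt k\,\varphi_{k-1},
\]
and each moment of $\varphi_1$ is bounded uniformly over $\mu\ge\tau$. Hence $\|\varphi_\alpha\|_4\le C$ for low $\alpha$. There are at most $d^{2K}$ low indices, so H\"older's inequality gives
\begin{equation}\label{eq:low}
\sum_{\alpha\text{ low}}\widehat F(\alpha)^2\le C\|F\|_{4/3}^2 .
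\end{equation}

If $|\alpha|\ge2$ and $\alpha$ involves a rare type, its coefficient in \eqref{eq:modes} is at least $\delta_{\mathrm r}+\frac34\delta_{\mathrm c}\ge r'\gamma$. If $|\alpha|\ge d$, its coefficient is at least $\frac12\min(1,d\delta_{\mathrm c})\ge r'\gamma$. Together with \eqref{eq:low}, this gives
\begin{equation}\label{eq:high}
\sum_{k\ge2}\U^{(k)}\ge\gamma\big(r'(\|F\|_2^2-\|F_1\|_2^2)-C\|F\|_{4/3}^2\big).
\end{equation}
For $j=1$, the indices of degree one are also low. So \eqref{eq:R} holds at height $1$ with $r'$ and a constant $C$.

\emph{Degree one.} Let $j\ge2$, and suppose that \eqref{eq:R} holds at height $j-1$ with $r'$ and a constant $B'$. Fix a sign $\sigma$, and let $u=u_\sigma$ be as in Lemma \ref{lem:transfer}. Take any $v$ supported on the rare nonzero labels with $\|v\|_4=1$, and put $G=\sum_av(a)(M_{\sigma,a}-\mu_{\sigma,a})$. Then
\[
\E[FG]=\lambda_\sigma\E_{\pi_{j-1}}[uv],\qquad \E G^4=\lambda_\sigma\|v\|_4^4+3\lambda_\sigma^2\|v\|_2^4\le\lambda_\sigma+3\lambda_\sigma^2K\tau .
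\]
By H\"older's inequality and duality,
\begin{equation}\label{eq:contract}
\lambda_\sigma\|u\one_\rare\|_{4/3}^2\le(1/\lambda_\sigma+3K\tau)^{1/2}\|F\|_{4/3}^2\le\tfrac14\|F\|_{4/3}^2 .
\end{equation}
Let $t$ be the maximum of $|u|$ over the common labels. By \eqref{eq:low}, $\lambda_\sigma t^2\le C\|F\|_{4/3}^2$. Since $\|u\|_1\le t+\|u\one_\rare\|_{4/3}$, it follows that $\lambda_\sigma t\|u\|_1\le C\|F\|_{4/3}^2$.

The function $w=(|u|-t)_+$ has increments no larger than those of $u$, and it satisfies $w\le|u|\one_\rare$ and $w^2\ge u^2-2t|u|$. Therefore
\[
\U_{j-1}(u)\ge\U_{j-1}(w)\ge\gamma\big(r'\|u\|_2^2-2r't\|u\|_1-B'\|u\one_\rare\|_{4/3}^2\big).
\]
Multiply by $\lambda_\sigma$ and sum over the signs, using \eqref{eq:contract} and $\sum_\sigma\lambda_\sigma\|u_\sigma\|_2^2=\|F_1\|_2^2$. Adding \eqref{eq:high}, we obtain
\[
\U_j(f)\ge\gamma\big(r'\|f\|_2^2-(C+B'/2)\|f\|_{4/3}^2\big).
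\]
Here $C$ does not depend on $B'$. Enlarge it to be at least $1$ and to cover the case $j=1$. Then $B'=2C$ closes the induction on $j$.
\end{proof}

Apply \eqref{eq:R} to the less likely of $A$ and its complement, whose probability lies between $V_h(A)$ and $2V_h(A)$. Under the hypotheses of Lemma \ref{lem:rare}, with $r\ge1$, we get
\begin{equation}\label{eq:small}
\U_h(A)\ge\gamma(r-1)V_h(A)\qquad\text{whenever }V_h(A)\le v_0:=1/(2B^2).
\end{equation}

\subsection{A Large Mean Number of Replies}\label{sec:large}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
For later use we allow any $\kappa>0$. Put $\gamma=\min(\kappa,\eta/(16K^2))\le1/64$ and $r=1/(4\gamma)$. We show by induction that, if $\lambda_*$ is large in terms of $K,\eta,\gamma$, then
\begin{equation}\label{eq:sharp}
\U_h(A)\ge\tfrac14\sqrt{\eta\gamma}\;V_h(A)\qquad\text{for all }A\text{ and }1\le h\le N .
\end{equation}
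Since $\frac14\sqrt{\eta\gamma}\ge K\gamma$, Lemma \ref{lem:sets} lets us assume that all smaller heights have gap $\gamma$. Lemma \ref{lem:rare} therefore applies. If $V_h(A)\le v_0$, then \eqref{eq:small} gives $\U_h(A)\ge V_h(A)/8$, which suffices.

Let $V_h(A)>v_0$, and let $F$ correspond to $\one_A$. By Lemma \ref{lem:profile} with $\varepsilon=\eta/2$, height $h$ has the profile equal to $\eta\gamma/2$ on common types and $1/8$ on rare types, for some $\tau=\tau(K,\eta,\gamma)$. For $h=1$ this holds by definition. Split the counts into common and rare parts $M_{\mathrm c},M_{\mathrm r}$. Keeping only the indices in \eqref{eq:modes} that involve a rare type gives
\begin{equation}\label{eq:rarepart}
8\,\U_h(A)\ge\E\Var(F\mid M_{\mathrm c}).
\end{equation}

For the common types we use the rotation argument of Kindler and O'Donnell \cite{Kindler}. Put $J=\lceil2/\sqrt{\eta\gamma}\rceil$ and $\theta=\pi/(2J)$. Let $G,G'$ be independent standard Gaussian vectors, and put $G_s=G\cos s+G'\sin s$. The pairs $(G_{i\theta},G_{(i+1)\theta})$ all have the same law. A union bound shows that every measurable $\{0,1\}$-valued $\psi$ satisfies
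\begin{equation}\label{eq:rotation}
2\Var\psi(G)=\Prob(\psi(G_0)\ne\psi(G_{\pi/2}))\le J\,\Prob(\psi(G_0)\ne\psi(G_\theta)).
\end{equation}

Take the profile $\delta$ equal to $1-\cos\theta\le\eta\gamma/2$ on common types and $0$ on rare types. For a common type $x$, the pair $(M_x,M_x^\delta)$ is compound Poisson with jumps $(1,1),(1,0),(0,1)$ and correlation $\cos\theta$. By the local central limit theorem on $\mathbb Z^2$, its total variation distance from the integer parts of a Gaussian pair with the same mean and covariance tends to zero as $\mu_x\to\infty$. There are at most $2K$ common types, and each has $\mu_x\ge\lambda_*\tau$. Condition on $M_{\mathrm r}$, and apply \eqref{eq:rotation} to $F$ evaluated at these integer parts, with $F=0$ on negative counts. Lemma \ref{lem:transfer} gives
\begin{equation}\label{eq:commonpart}
J\,\U_h(A)\ge\E\Var(F\mid M_{\mathrm r})-o(1),
\end{equation}
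where the error tends to zero as $\lambda_*\to\infty$ at a rate depending only on $K,\eta,\gamma$.

Add \eqref{eq:rarepart} and \eqref{eq:commonpart}. The Efron--Stein inequality yields $(8+J)\U_h(A)\ge V_h(A)-o(1)$. Since $\sqrt{\eta\gamma}\le1/8$, we have $8+J\le25/(8\sqrt{\eta\gamma})$. As $V_h(A)>v_0$, this proves \eqref{eq:sharp} for large $\lambda_*$.

If $\kappa\ge K^{-2}$, then $\gamma=\eta/(16K^2)$, and \eqref{eq:sharp} at $h=N$ is the stated bound.
\end{proof}

\subsection{A Bounded Mean Number of Replies}\label{sec:bounded}

When $\lambda$ is small compared with $K$, one level may not recover the lost factor. We use Theorem \ref{thm:influence} to accumulate a gain over many levels.

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
By \eqref{eq:sharp}, we may assume $\lambda\le\Lambda$ for some $\Lambda=\Lambda(K,\eta,\kappa,q)$. We find $\gamma>0$ such that every height has gap $\gamma$, which suffices.

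\emph{Choice of constants.} Put $r=8K+1$, and take $B$ from Lemma \ref{lem:rare}. Take $\tau\le v_0$ from Lemma \ref{lem:profile} with $\varepsilon=\eta/2$. Put
\[
D=5K/\eta,\qquad H=\lceil800K/(\eta\tau)\rceil+1 .
\]
Let $n_m$ be the number of comments $m$ levels below a given comment. Let $C$ bound $\E n_m^2$ for all $m\le H$ and $\lambda\le\Lambda$. None of these constants depends on $\gamma$, so we can choose $\gamma>0$ with
\[
\gamma\le\kappa\eta^H,\qquad r\gamma\le\tfrac14,\qquad \gamma D\le1,\qquad \gamma D^2C\le K\eta\tau .
\]

Heights up to $H$ have gap $\gamma$ by \eqref{eq:crude}. Let $h>H$, and assume that all smaller heights have gap $\gamma$. Fix $A$ and write $V=V_h(A)$. By Lemma \ref{lem:sets}, it is enough to show $\U_h(A)\ge K\gamma V$. If $V<\eta\tau$, this follows from \eqref{eq:small}. So assume $V\ge\eta\tau$.

\emph{A bounded quadratic form.} At a height $1\le j<h$, define
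\[
Q_j(u)=\tfrac12\Var u+4K\sum_{a\text{ rare}}\pi_j(a)(u(a)-u(0))^2 .
\]
Averaging the gap inequality and Lemma \ref{lem:profile}, applied to $u-u(0)$, gives $\U_j\ge\gamma Q_j$. By \eqref{eq:null}, $Q_j(u)\le D\|u\|_2^2$. For a set $E$ of labels,
\begin{equation}\label{eq:Qsets}
Q_j(\one_E)\ge\tfrac12V_j(E),\qquad\text{and}\qquad Q_j(\one_E)\ge4KV_j(E)\ \text{ if }V_j(E)<\eta\tau .
\end{equation}
Indeed, in the second case, whichever of $E$ and its complement avoids $0$ has probability below $\tau$, and so consists of rare labels.

\emph{Linearisation.} Regard our comment of height $h$ as the thesis, and define $A_v$ and $W_m$ within its sub-discussion. Fix $1\le m\le H$, put $j=h-m\ge1$, and condition on levels $0,\dots,m$. The verdict is a $\{0,1\}$-valued function $F$ of the $n=n_m$ independent labels on level $m$. The conditional contribution to $\U_h(A)$ is $\langle F,(I-P^{\otimes n})F\rangle$, where the self-adjoint operator $P$ on $L^2(\pi_j)$ is given by $\langle u,Pu\rangle=\E[u(X)u(X')]$.

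Viewing $Q_j$ as an operator, we have $0\le P\le I-\gamma Q_j$. The copies of $Q_j$ acting on different coordinates commute. For $t_i\in[0,D]$, we have $1-\prod_i(1-\gamma t_i)\ge\gamma\sum_it_i-\gamma^2D^2n^2$. Since $\|F\|_2\le1$ and $\gamma D^2C\le KV$, taking expectations gives
\begin{equation}\label{eq:linear}
\U_h(A)\ge\gamma(R_m-KV),\qquad\text{where }R_m=\E\sum_{v\text{ at level }m}Q_{h-m}(\one_{A_v}).
\end{equation}

\emph{Finding a level with $R_m\ge2KV$.} Let $W_m'$ be the part of $W_m$ contributed by comments with $V_{h-m}(A_v)<\eta\tau$. If $W_m'\ge V/2$ for some $1\le m\le H$, then $R_m\ge2KV$ by \eqref{eq:Qsets}.

Otherwise, Theorem \ref{thm:influence} gives $W_m-W_m'\ge V/2$ for all these $m$. By \eqref{eq:growth},
\[
W_{m+1}\ge W_m+\frac{\eta\tau}{100}(W_m-W_m')\ge W_m+\frac{\eta\tau V}{200}\qquad(1\le m<H).
\]
Hence $W_H\ge4KV$, and $R_H\ge2KV$ by \eqref{eq:Qsets}. In both cases \eqref{eq:linear} gives $\U_h(A)\ge K\gamma V$.
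\end{proof}

Intuitively, a semantics has two ways to carry a verdict up the tree. If it relies on common labels, influence grows at a definite rate. If it relies on rare labels, it inherits their large relative uncertainty.

\section{Removing the Last Word with Real-Valued Scores}\label{sec:gradual}

We now show that finiteness is essential in Theorem \ref{thm:main}, and that the order $1/K$ cannot be improved. Let $0<q<1$. Give supports the weight $\xi_+=\sqrt{(1-q)/q}$ and attacks the weight $\xi_-=-\sqrt{q/(1-q)}$, so that a random weight has mean $0$ and variance $1$. A comment whose replies have signs $\sigma_i$ and scores $x_i$ receives the score
\begin{equation}\label{eq:rule}
x=\min\big(2,\max(0,1+Y)\big),\qquad Y=\frac{\sum_i\xi_{\sigma_i}x_i}{\sqrt{1+\sum_ix_i^2}} .
\end{equation}
An unanswered comment has score $1$. The rule is neutral, and does not depend on $\lambda$ or on the height. Its $K$-label version rounds every score up to a multiple of $s=2/(K-1)$. We write $K=\infty$ and $s=0$ for the unrounded version. The scaling in \eqref{eq:rule} is suggested by the ordered phase of random neural networks \cite{Poole}.

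\begin{thm}\label{thm:gradual}
For $0<q<1$ there is $\lambda_2(q)$ such that the following hold for all $\lambda\ge\lambda_2$, $N\ge1$ and $2\le K\le\infty$.
\begin{enumerate}
\item The semantics is $1/7$-selective, and each verdict $\{x>t\}$ with $0\le t<1$ has $p(1-p)\ge1/8$.
\item For $0\le m<N$, a reader who sees only levels $0,\dots,m$ can predict these verdicts with error probabilities $e_t$ satisfying
\[
\int_0^1e_t\,dt\le2(0.9)^m+\frac{20}{K-1}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Suppose that the scores of the replies have a law on $[0,2]$ with second moment $b\ge1$, and put $R^2=1+\sum_ix_i^2$. The following limits hold as $\lambda\to\infty$, uniformly over such laws. By Chebyshev's inequality, $R^2/(\lambda b)\to1$ in probability. By the central limit theorem for bounded summands, $Y$ converges in law to a standard Gaussian $G$. Finally, $\Prob(R^2\le\lambda b/2)$ is exponentially small in $\lambda$, so $\lambda b\,\E R^{-2}\to1$.

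We have $1/7<\Prob(G\le-1)$ and $\Prob(G>-1)<0.85$. The limit of the unrounded score has second moment $1+\E\min(G^2,1)>1.3$. For large $\lambda$, the parent's score therefore satisfies
\[
\Prob(x=0)\ge\tfrac17,\qquad \E x^2\ge1.3,\qquad 0.49\le\Prob(Y\ge0)\le\Prob(x>t)\le\Prob(Y>-1)\le0.85 .
\]
Scores of height $0$ are at least $1$, so by induction these bounds hold at all positive heights. This proves (1). We may also assume that $\lambda\,\E R^{-2}\le0.81$ whenever the replies have positive height.

For (2), the reader draws a fresh continuation of the tree below level $m$ and computes scores $x'$ from it. Let $d_h=\E(x-x')^2$ at height $h$, so that $d_{N-m}\le4$. Consider a comment of height $h+1>N-m$. The signs of its replies are the same in both trees and are independent of the pairs $(x_i,x_i')$. Hence
\[
\E(Y-Y')^2=\E\sum_i\Big(\frac{x_i}R-\frac{x_i'}{R'}\Big)^2\le\E\frac{\sum_i(x_i-x_i')^2}{RR'}\le\E\frac{\sum_i(x_i-x_i')^2}{R^2}.
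\]
The first inequality is $\big|a/|a|-a'/|a'|\big|^2\le|a-a'|^2/(|a||a'|)$, applied to the vectors $(1,x_1,x_2,\dots)$ and $(1,x_1',x_2',\dots)$. The second follows from $2/(RR')\le R^{-2}+(R')^{-2}$ and symmetry.

Drop $x_i^2$ from the denominator of the $i$-th term. The Mecke formula \cite[Chapter 4]{Last} then bounds the last expectation by $\lambda d_h\E R^{-2}\le0.81d_h$. The parent's scores satisfy $|x-x'|\le|Y-Y'|+s$, so $\sqrt{d_{h+1}}\le0.9\sqrt{d_h}+s$. Thus $\sqrt{d_N}\le2(0.9)^m+10s$. The reader accepts the thesis if $x'>t$, and $\int_0^1e_t\,dt\le\E|x-x'|\le\sqrt{d_N}$.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:gradual} together determine the cost of having $K$ labels. Fix $0<q<1$ and $\kappa\ge K^{-2}$, and let $\lambda$ be large in terms of $K$ and $q$. Let $e^*_N$ be the infimum of $\err(A)$ over all neutral, $1/7$-selective semantics with $K$ labels and all verdicts with $p(1-p)\ge1/8$. Then
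\[
\frac1{896K}\le\liminf_{N\to\infty}e_N^*\le\limsup_{N\to\infty}e_N^*\le\frac{20}{K-1}.
\]
Theorem \ref{thm:influence} applies to the real-valued rule as well. A level can therefore keep its total influence while the reader's error tends to zero.

\subsection{The Role of the Assumptions}

\paragraph{Neutrality and selectivity} A rule that accepts a comment when it has more than $\lambda$ replies is decided by the first level. If its other label is $0$, it is not neutral. If it uses two nonzero labels instead, it is not selective. Such a rule escapes the last word because rebutting a reply has no effect.

\paragraph{The number of replies} Some lower bound on $\lambda$ is necessary. For $q=0$, Dung's rule describes the normal game on the tree, and for $\lambda<e$ this game has no draws on the infinite Poisson tree \cite{Holroyd}. The first $m$ levels then decide the verdict with probability tending to one as $m$ grows. A rule that uses outside information, such as likes, to discard all but a few replies is not covered by our theorems.

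\paragraph{The rules of Boschi et al.} Their recursion \cite[Equation 1]{Boschi} lets a defeated supporter count against its parent, so it is not neutral when $q>0$. For $0<q<1$, it accepts a comment of positive height with probability at most $e^{-\lambda_*}$, and so its verdict degenerates as $\lambda$ grows.

Their proposed majority rule is not neutral either, but for $q=1/2$ it can be treated directly. Whether a reply favours its parent is then a fair coin, which differs between our two copies exactly when the reply's label does. Thus $y_h=\Prob(X\ne X')\le1/2$ satisfies $y_{h+1}=\psi(y_h)$, where $\psi$ is the noise sensitivity of majority averaged over the number of replies. This function is increasing and concave on $[0,1/2]$, with $\psi(0)=0$ and $\psi'(0)$ of order $\sqrt\lambda$ \cite[Chapter 2]{ODonnell}. As $y_1>0$, the sequence has a positive limit for large $\lambda$. That rule also keeps the last word.

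\section{Conclusions and Future Work}\label{sec:conc}

On heavily answered Poisson reply trees, the last word persists under every neutral, selective semantics with finitely many labels and a non-degenerate verdict. Neither more elaborate rules nor rules tailored to each level avoid it. When both signs occur and the mean number of replies is large in terms of $K$, the best error with $K$ labels has order $1/K$. Real-valued scores can remove the effect. A platform that wishes to display a short list of labels therefore has a reason to propagate precise scores and to round them only for display.

Several questions remain. At a fixed mean, our constant $c$ is positive but very small, and we do not know whether the order $1/K$ holds throughout the range $\lambda_*\ge2000/\eta^2$. We have not optimised the number $2000$, and the true threshold would show how much of the effect can be expected at ordinary reply counts. Finally, our proofs use the Poisson law. On scale-free trees, the number of undefeated replies may itself be a robust signal, and it would be useful to know whether a finite semantics can exploit it.

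\end{document}
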